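# Nonparametric instrumental regression under feedback: A quasi-Bayesian approach based on sequential regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate an instrumental regression when the instruments may react to past outcomes. As in the main theorem of Florens and Simoni (2012), the conditional expectation operator is known and the regression lies in the reproducing kernel Hilbert space of a Gaussian prior. In place of independent Gaussian sampling, we assume martingale difference errors with bounded conditional variance and a lower bound on the conditional law of the instruments. We construct a Gaussian quasi-posterior by a recursion. For bounded prior variance, its squared contraction rate is $n^{-(\beta+\kappa)/(\beta+1)}$, where $\beta$ is the source exponent and $\kappa$ the decay exponent of the posterior variance. With a suitable target operator, its mean is minimax up to a constant for every operator and every ellipsoid. The order of the observations is essential. For all $\beta\ge0$ and $0<\kappa<1$ there is a model in which every permutation-invariant estimator, including that of Florens and Simoni, has worst-case risk at least of order $n^{-(\beta+\kappa)/(\beta+2-\kappa)}$.

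*JEL classification:* C11, C14, C30

*Keywords:* Instrumental regression; Adaptive sampling; Posterior contraction; Minimax risk

## 1. Introduction

Structural models often relate a response $Y$ to endogenous variables $Z$ through
$$Y=\varphi(Z)+U,\qquad \mathbb E(U|W)=0, \tag{1}$$
where $W$ is a vector of instruments. The function $\varphi$ then solves the ill-posed equation $K\varphi=\mathbb E(Y|W)$, with $K\varphi=\mathbb E(\varphi(Z)|W)$.

Florens and Simoni (2012), hereafter FS, put a Gaussian prior on $\varphi$ and regularize the posterior with a Tikhonov parameter $\alpha$. Their Theorem 2 treats a known $K$ and i.i.d. data, and gives consistency when $\alpha\to0$ and $n\alpha^2\to\infty$. Under a source condition of order $\beta\le2$, it bounds the squared error of the posterior mean by $n^{-\beta/(\beta+2)}$. Under a further trace condition of order $\kappa$, it bounds the squared contraction radius by $n^{-(\beta\wedge\kappa)/((\beta\wedge\kappa)+2)}$.

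Sharper rates are available when the prior is tied to $K$ by commutation or by link conditions. See Knapik et al. (2011) and Agapiou et al. (2013) for white noise, and Kato (2013), Wang et al. (2021) and Kankanala (2025) for quasi-posteriors with unknown $K$. Meunier et al. (2024) and Baquet and Van Bever (2026) treat kernel estimators. Without link conditions, Pathak et al. (2024) determine the minimax risk over ellipsoids for random linear observations. None of these results allows the design to depend on past errors.

Such feedback is common: lagged outcomes serve as instruments, and encouragement experiments are revised as results arrive. It biases least squares (Nie et al., 2018). The usual self-normalized bounds then contain a factor that grows with the dimension (Abbasi-Yadkori et al., 2011), and for unrestricted designs this factor is unavoidable (Lattimore, 2023; Lin et al., 2023).

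We allow arbitrary feedback, provided the instruments retain a fraction $c$ of some reference variation, conditionally on the past. The feedback rule is unknown, and we assume no stationarity, mixing or link condition. For a known operator, a true function in the prior's reproducing kernel Hilbert space and bounded prior variance, we obtain three results.

1. A *sequential regularized posterior* contracts at the squared rate $n^{-(\beta+\kappa)/(\beta+1)}$ for every $\beta\ge0$ (Theorem 2). This is faster than both rates of FS.
2. For every operator and every ellipsoid, feedback changes the minimax risk by at most a constant factor, and our construction attains that risk (Theorem 3).
3. Estimators that ignore the order of the observations can lose a power of $n$ (Theorem 4). They include the posterior mean under any prior on $\varphi$ combined with the Gaussian reduced form likelihood.

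For i.i.d. data, the first result amounts to standard spectral calculus. To our knowledge, its validity under feedback and the other two results are new.

Our recursion modifies the W-decorrelation of Deshpande et al. (2018); see also Khamaru et al. (2021). Their finite-dimensional recursion starts with the whole target matrix. We release the target in $n$ equal parts, which gives a dimension-free bound by a potential argument in the spirit of Blackwell (1956). The third result is reminiscent of the failures of the likelihood principle in Robins and Ritov (1997).

Section 2 describes the model. Section 3 constructs the posterior and states the main results. Section 4 allows an approximately known operator, and Section 5 selects $\alpha$ from the data. Section 6 concludes, and the Appendix contains the proofs.

## 2. The model

Let $F$ be a distribution of $(Z,W)$ with marginals $F_Z$ and $F_W$. It need not have a density. The prior is $\mathcal{GP}(0,\sigma^2\Omega_0)$, where $\sigma^2$ is a fixed working variance and $\Omega_0$ is trace-class. A nonzero prior mean can be subtracted beforehand.

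Write $\Omega_0=SS^*$, where $S$ is a Hilbert–Schmidt operator from a separable Hilbert space $\mathcal H$ to $L^2_F(Z)$. FS take $S=\Omega_0^{1/2}$. Put $T=KS$. There are $k(z)\in\mathcal H$ and $x(w)=\mathbb E_F(k(Z)|W=w)$ such that
$$(S\delta)(z)=\langle k(z),\delta\rangle,\qquad (T\delta)(w)=\langle x(w),\delta\rangle .$$
The prior variance at $z$ is $\sigma^2\|k(z)\|^2$, so $x$ is bounded whenever this variance is. With $(a\otimes x)\delta=\langle x,\delta\rangle a$, define
$$\Sigma=T^*T=\mathbb E_F[x(W)\otimes x(W)],\qquad \Lambda=\mathbb E_F\frac{x(W)\otimes x(W)}{1+\|x(W)\|^2}.$$

**Assumption 1.** The true function is $\varphi_*=S\delta_*$ for some $\delta_*\in\mathcal H$, and $T$ is one-to-one.

These are Assumptions 4 and 5 of FS. We observe $(y_t,z_t,w_t)$, $t=1,\dots,n$, adapted to a filtration $(\mathcal F_t)$. Write $x_t=x(w_t)$ and $\mathbb E_{t-1}=\mathbb E(\cdot|\mathcal F_{t-1})$.

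**Assumption 2.** $y_t=\langle x_t,\delta_*\rangle+\varepsilon_t$, where $\mathbb E(\varepsilon_t|\mathcal F_{t-1},w_t)=0$ and $\mathbb E(\varepsilon_t^2|\mathcal F_{t-1},w_t)\le\bar\sigma^2$ for some $\bar\sigma>0$.

**Assumption 3.** For some $c\in(0,1]$ and every $t$, almost surely,
$$\mathbb E_{t-1}\frac{x_t\otimes x_t}{1+\|x_t\|^2}\succeq c\Lambda .$$

**Remark 1.** The sampling model of FS satisfies Assumptions 2 and 3 with $c=1$. More generally, Assumption 3 holds if the conditional law of $w_t$ is at least $cF_W$. For example, an experiment may draw $w_t$ from $F_W$ with probability $c$ and otherwise follow any rule based on the past. The econometrician need not know $c$, the rule, or which draws were random.

## 3. Quasi-Bayesian analysis

In this section $F$ is known, as in Section 3 of FS.

### 3.1. Sequential regularized posterior

The regularized posterior mean of FS is $\sum_ta_t^{FS}y_t$, where
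$$a_t^{FS}=S\Big(\sum_{s=1}^nx_s\otimes x_s+(1+n\alpha)I\Big)^{-1}x_t .$$
The weight of $y_t$ involves later instruments, which under feedback depend on $\varepsilon_t$. We use weights that involve only $w_1,\dots,w_t$.

Choose a function $h$ of $w$ with values in $L^2_F(Z)$, and set
$$\Theta=\mathbb E_F[h(W)\otimes x(W)],\qquad V=\mathbb E_F\big[(1+\|x(W)\|^2)\|h(W)\|^2\big].$$
We require $V<\infty$. Under i.i.d. sampling, $n^{-1}\sum h(w_t)y_t$ has mean $\Theta\delta_*$, so the *target* $\Theta$ should be a regularized version of $S$. Starting from $D_0=0$, compute
$$G_t=D_{t-1}+\frac{\Theta}{n},\qquad a_t=\frac{G_tx_t}{1+\|x_t\|^2},\qquad D_t=G_t-a_t\otimes x_t. \tag{2}$$
Thus $D_t$ is the part of $t\Theta/n$ that the first $t$ weights fail to reproduce.

**Definition 1.** Let $B_n=S-\sum_ta_t\otimes x_t$ and $\alpha>0$. The *sequential regularized posterior* $\hat\mu_\alpha$ is the Gaussian measure with mean and covariance
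$$\hat\varphi=\sum_{t=1}^na_ty_t,\qquad \hat\Omega=\sigma^2\Big(\sum_{t=1}^na_t\otimes a_t+\frac{B_nB_n^*}{1+n\alpha}\Big). \tag{3}$$

With $a_t^{FS}$ in place of $a_t$, (3) is the exact posterior for the shrinking prior $\mathcal{GP}(0,\sigma^2\Omega_0/(1+n\alpha))$ of FS, Section 3.2. With the weights (2) it is a quasi-posterior.

### 3.2. Asymptotic analysis

All our upper bounds for a known operator follow from one finite-sample inequality.

**Theorem 1.** *Under Assumptions 1–3, for every $h$ with $V<\infty$,*
$$\mathbb E\|\hat\varphi-\varphi_*\|^2\le2\|(S-\Theta)\delta_*\|^2+2(\|\delta_*\|^2+\bar\sigma^2)\frac{V}{cn},$$
$$\mathbb E\operatorname{tr}\hat\Omega\le2\sigma^2\Big(\frac V{cn}+\frac{\|S-\Theta\|_{HS}^2}{1+n\alpha}\Big).$$

To obtain rates, let $\Pi_\alpha$ be the spectral projection of $\Sigma$ on $(\alpha,\infty)$ and take
$$h(w)=S\Sigma^{-1}\Pi_\alpha x(w),\qquad\text{so that}\qquad\Theta=S\Pi_\alpha. \tag{4}$$
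Define
$$v(\alpha)=\alpha\operatorname{tr}\big(S(\Sigma+\alpha I)^{-1}S^*\big),\qquad \mathcal R_n=\mathbb E\int\|\varphi-\varphi_*\|^2\,d\hat\mu_\alpha(\varphi).$$
Up to the factor $\sigma^2$, $v(\alpha)$ is the population version of the total posterior variance in FS. Under Assumption 1 it tends to zero with $\alpha$, by dominated convergence. The risk $\mathcal R_n$ bounds the mean squared error of $\hat\varphi$. By Markov's inequality, it also bounds the squared contraction rate.

**Theorem 2.** *Let Assumptions 1–3 hold, let $\delta_*=\Sigma^{\beta/2}\nu$ for some $\beta\ge0$ and $\nu\in\mathcal H$, and use (4) with $0<\alpha\le1$.*

*(i) If $\|x(w)\|\le R$ for all $w$, then*
$$\mathcal R_n\le C\,v(\alpha)\Big(\alpha^\beta+\frac1{n\alpha}\Big).$$
*In particular, $\hat\mu_\alpha$ is consistent whenever $\alpha\to0$ and $n\alpha\ge1$. If $v(\alpha)=O(\alpha^\kappa)$ with $0\le\kappa\le1$, the choice $\alpha=n^{-1/(\beta+1)}$ gives*
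$$\mathcal R_n=O\big(n^{-(\beta+\kappa)/(\beta+1)}\big).$$

*(ii) If only $\mathbb E_F\|x(W)\|^4<\infty$, the first bound holds with $n\alpha^2$ in place of $n\alpha$.*

*The constant $C$ depends only on $c,\sigma,\bar\sigma,\|\nu\|,\|\delta_*\|$ and on $R$ or the fourth moment.*

**Remark 2.** The value $\kappa=0$ is always admissible. The population form of the trace condition of FS is $\operatorname{tr}(S\Sigma^{-\kappa}S^*)<\infty$, and for $\kappa\le 1$ it implies $v(\alpha)=O(\alpha^\kappa)$. FS use the fourth moment in (ii) when they bound the variance of the empirical version of $\Sigma$. Hence (ii) matches or improves their bounds for the mean and the contraction radius without boundedness, and (i) improves both exponents. Neither part saturates at $\beta=2$.

### 3.3. Optimality for every operator

Let $A$ be a bounded operator on $\mathcal H$. For given $c$ and $\bar\sigma$, let $\mathcal P(A)$ consist of all processes satisfying Assumptions 2 and 3 with $\delta_*=A\nu$ and $\|\nu\|\le1$. Source conditions correspond to $A=\Sigma^{\beta/2}$. Let $\mathcal P_0(A)$ be the subclass in which the $(z_t,w_t)$ are i.i.d. from $F$ and the errors are independent $N(0,\bar\sigma^2)$ variables. Put
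$$\ell_n=\min_h\Big\{\|(S-\Theta)A\|^2+\frac{\bar\sigma^2}n\mathbb E_F\|h(W)\|^2\Big\}. \tag{5}$$

**Theorem 3.** *Let Assumption 1 hold, let $\|x(w)\|\le R$, and compute $\hat\varphi$ from the minimizer in (5). Then, the infimum being over all estimators,*
$$\frac{\ell_n}{\pi^2}\le\inf_{\tilde\varphi}\sup_{\mathcal P_0(A)}\mathbb E\|\tilde\varphi-\varphi_*\|^2\le\sup_{\mathcal P(A)}\mathbb E\|\hat\varphi-\varphi_*\|^2\le\frac{2(1+R^2)}c\Big(1+\frac{\|A\|^2}{\bar\sigma^2}\Big)\ell_n .$$

No relation among $K$, $\Omega_0$ and $A$ is required. The first inequality expresses the known near-optimality of linear estimators on ellipsoids (Juditsky and Nemirovski, 2018; Pathak et al., 2024), and we include a short proof. The new statement is the last inequality.

### 3.4. Estimators that ignore the order

Call a possibly randomized estimator *symmetric* if it depends on the data only through the unordered collection of triples $(y_t,z_t,w_t)$. The estimator of FS is symmetric, and remains so when $\alpha$ is selected by a symmetric rule.

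**Theorem 4.** *Let $0<\kappa<1$ and $\beta\ge0$. There are a discrete distribution $F$ and an operator $S$, with $\|k(z)\|\le3$, $T$ one-to-one and $v(\alpha)=O(\alpha^\kappa)$, such that the following holds for $A=\Sigma^{\beta/2}$, $c=1/2$ and $\bar\sigma=1$.*

*(i) The minimax risks over $\mathcal P_0(A)$ and over $\mathcal P(A)$ are both of exact order $n^{-(\beta+\kappa)/(\beta+1)}$.*

*(ii) There is $c_0>0$ such that, for all large $n$, every symmetric estimator satisfies*
$$\sup_{\mathcal P(A)}\mathbb E\|\tilde\varphi-\varphi_*\|^2\ge c_0\,n^{-(\beta+\kappa)/(\beta+2-\kappa)}.$$
*This remains true if the errors are restricted to be i.i.d. standard normal.*

Part (i) shows that the exponent in Theorem 2 cannot be improved. As $\kappa\downarrow0$, the exponent in (ii) tends to $\beta/(\beta+2)$. Under feedback and a source condition alone, therefore, no symmetric method improves on the exponent of FS in all models, whereas Theorem 2 gives $\beta/(\beta+1)$.

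In the example, feedback shifts many cell averages in the same direction, each by a fraction of its standard error, and one value of $\varphi_*$ aggregates these cells. The rule is built so that the unordered sample hardly reveals the shift. It depends on $n$ and $\varphi_*$, as the supremum permits.

## 4. The unknown operator case

We now keep $F_Z$ and $F_W$ as known reference measures and replace $x$ by a working first stage $\tilde x$. If $\tilde x$ is estimated from earlier data, the statements are conditional on those data.

**Assumption 4.** (a) $y_t=\langle k(z_t),\delta_*\rangle+U_t$. Given $(\mathcal F_{t-1},w_t)$, the error $U_t$ has mean zero and variance at most $\bar\sigma^2$, and $k(z_t)$ has mean $x_t$. Both $\|k\|$ and $\|\tilde x\|$ are bounded by some $R\ge1$.

(b) The conditional law $\pi_t$ of $w_t$ given $\mathcal F_{t-1}$ satisfies $\pi_t\ge cF_W$.

(c) For a known $\epsilon\ge0$, all $u\in\mathcal H$ and every $\pi\in\{F_W,\pi_1,\dots,\pi_n\}$,
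$$\int\langle\tilde x-x,u\rangle^2d\pi\le\frac14\int\langle\tilde x,u\rangle^2d\pi+\epsilon^2\|u\|^2 .$$

Let $\tilde\Pi_\alpha$ be the spectral projection of $\tilde\Sigma=\mathbb E_F[\tilde x(W)\otimes\tilde x(W)]$ on $(\alpha,\infty)$. Take $\Theta=S\tilde\Pi_\alpha$ and $\eta=(4R^2+n\epsilon^2)^{-1}$, and replace the last two formulas of (2) by
$$a_t=\eta\,G_t\tilde x(w_t),\qquad D_t=G_t-a_t\otimes k(z_t).$$
Define $\hat\mu_\alpha$ by (3), with $k(z_t)$ in place of $x_t$ in $B_n$.

**Theorem 5.** *Under Assumptions 1 and 4, if $\delta_*=\Sigma^{\beta/2}\nu$ with $0\le\beta\le1$ and $\alpha\ge\epsilon^2$, then*
$$\mathcal R_n\le C\,v(\alpha)\Big(\alpha^\beta+\frac{n^{-1}+\epsilon^2}{\alpha}\Big),$$
*where $C$ depends only on $c,\sigma,\bar\sigma,R,\|\nu\|$ and $\|\delta_*\|$.*

Only the absolute error $\epsilon$ affects the rate. The first stage may also have a relative error of one half that never vanishes. We do not claim that the dependence on $\epsilon$ is optimal.

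## 5. Data driven choice of α

Return to Theorem 2(i), and write $\hat\varphi_\alpha$ for the mean obtained from (4). We apply the method of Lepski (1990) on the grid $\mathcal A=\{2^{-j}:0\le j\le\log_2n\}$. Set $s_\alpha^2=(\log n)^2v(\alpha)/(n\alpha)$ and
$$\hat\alpha=\max\{\alpha\in\mathcal A:\ \|\hat\varphi_\alpha-\hat\varphi_{\alpha'}\|\le4s_{\alpha'}\text{ for all }\alpha'\in\mathcal A,\ \alpha'\le\alpha\}.$$
This rule uses none of $\beta,\kappa,c,\bar\sigma$.

**Proposition 1.** *Under the conditions of Theorem 2(i), if $v(\alpha)=O(\alpha^\kappa)$ with $0\le\kappa\le1$, then*
$$\|\hat\varphi_{\hat\alpha}-\varphi_*\|^2=O_p\big((n^{-1}\log^2n)^{(\beta+\kappa)/(\beta+1)}\big).$$

## 6. Conclusions

With a known operator, bounded prior variance and conditional variation in the instruments, feedback costs only a constant factor in minimax risk. Attaining this risk can require the order of the observations, which the usual posterior discards. Sharp rates for an unknown operator and the coverage of credible sets remain open in this setting.

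## Appendix. Proofs

Products $\langle\cdot,\cdot\rangle$ of operators are Hilbert–Schmidt products.

### A.1. A lemma on the recursion

**Lemma 1.** *Let $q_t,k_t\in\mathcal H$ be $\mathcal F_t$-measurable, with $\|q_t\|(1+\|k_t\|)$ bounded, and let $\Theta$ be Hilbert–Schmidt. Define $D_0=0$, $G_t=D_{t-1}+\Theta/n$, $a_t=G_tq_t$ and $D_t=G_t-a_t\otimes k_t$. Let $\Lambda_0\succeq0$ be bounded, $\rho,\gamma>0$ and $\iota\in\{0,1\}$. Suppose that, almost surely for all $u\in\mathcal H$,*
$$\mathbb E_{t-1}\big[2\langle q_t,u\rangle\langle k_t,u\rangle-(\rho+\|k_t\|^2)\langle q_t,u\rangle^2\big]\ge\gamma\langle\Lambda_0u,u\rangle-\frac\iota n\|u\|^2, \tag{6}$$
*and that $\langle G,\Theta\rangle^2\le V\|G\Lambda_0^{1/2}\|_{HS}^2$ for every Hilbert–Schmidt $G$. Then*
$$\mathbb E\Big[\|D_n\|_{HS}^2+\rho\sum_t\|a_t\|^2\Big]\le\frac{7^\iota V}{\gamma n}.$$

*Proof.* The operators $G_t$ are bounded random variables, and
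$$\|D_t\|_{HS}^2+\rho\|a_t\|^2=\|G_t\|_{HS}^2-2\langle G_tq_t,G_tk_t\rangle+(\rho+\|k_t\|^2)\|G_tq_t\|^2 .$$
Since $G_t$ is $\mathcal F_{t-1}$-measurable, we may apply (6) to $u=G_t^*e_i$ and sum over an orthonormal basis $(e_i)$. With $\omega=1+\iota/n$ and $g=\|G_t\Lambda_0^{1/2}\|_{HS}$, this gives
$$\mathbb E_{t-1}\big[\|D_t\|_{HS}^2+\rho\|a_t\|^2\big]\le\omega\|G_t\|_{HS}^2-\gamma g^2 .$$
Expanding $D_{t-1}=G_t-\Theta/n$ shows that $\|G_t\|_{HS}^2\le\|D_{t-1}\|_{HS}^2+2\sqrt V g/n$. After maximizing over $g$, the right-hand side above is at most
$$\omega\|D_{t-1}\|_{HS}^2+\frac{\omega^2V}{\gamma n^2}.$$
Iteration bounds the required expectation by $\omega^2\sum_{i<n}\omega^i\,V/(\gamma n^2)$. The factor $\omega^2\sum_{i<n}\omega^i$ equals $n$ if $\iota=0$, and is at most $4(e-1)n\le7n$ if $\iota=1$. ∎

### A.2. Proof of Theorem 1

Take $k_t=x_t$, $q_t=x_t/(1+\|x_t\|^2)$ and $\rho=1$. The bracket in (6) equals $\langle x_t,u\rangle^2/(1+\|x_t\|^2)$. Hence Assumption 3 gives (6) with $\Lambda_0=\Lambda$, $\gamma=c$ and $\iota=0$. By the Cauchy–Schwarz inequality,
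$$\langle G,\Theta\rangle^2=\big(\mathbb E_F\langle Gx(W),h(W)\rangle\big)^2\le V\|G\Lambda^{1/2}\|_{HS}^2 .$$
Lemma 1 yields
$$\mathbb E\Big[\|D_n\|_{HS}^2+\sum_t\|a_t\|^2\Big]\le\frac V{cn}. \tag{7}$$
Since $\sum_ta_t\otimes x_t=\Theta-D_n$,
$$\hat\varphi-\varphi_*=-(S-\Theta)\delta_*+\xi,\qquad \xi=-D_n\delta_*+\sum_ta_t\varepsilon_t. \tag{8}$$
The terms $a_t\varepsilon_t$ are martingale differences, so $\mathbb E\|\sum a_t\varepsilon_t\|^2\le\bar\sigma^2\mathbb E\sum\|a_t\|^2$. The Minkowski and Cauchy–Schwarz inequalities and (7) give
$$\mathbb E\|\xi\|^2\le(\|\delta_*\|^2+\bar\sigma^2)\frac V{cn}. \tag{9}$$
This proves the first bound. The second follows from (7) and $B_n=S-\Theta+D_n$. ∎

### A.3. Proof of Theorem 2

We have $1\le2\alpha/(s+\alpha)$ for $s\le\alpha$, and $1/s\le2/(s+\alpha)$ for $s>\alpha$. Therefore
$$\|S(I-\Pi_\alpha)\|_{HS}^2\le2v(\alpha),\qquad\|S\Sigma^{-1/2}\Pi_\alpha\|_{HS}^2\le\frac{2v(\alpha)}\alpha. \tag{10}$$
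Since $\|(I-\Pi_\alpha)\delta_*\|^2\le\alpha^\beta\|\nu\|^2$, it follows that
$$\|(S-\Theta)\delta_*\|^2\le2\|\nu\|^2\alpha^\beta v(\alpha). \tag{11}$$
The second norm in (10) is $\mathbb E_F\|h(W)\|^2$. In case (i), $V\le2(1+R^2)v(\alpha)/\alpha$. In case (ii), $\|h(w)\|^2\le2v(\alpha)\alpha^{-2}\|x(w)\|^2$, so
$$V\le2\big(1+\mathbb E_F\|x(W)\|^4\big)v(\alpha)/\alpha^2.$$
Insert these bounds in Theorem 1 and use $\mathcal R_n=\mathbb E\|\hat\varphi-\varphi_*\|^2+\mathbb E\operatorname{tr}\hat\Omega$. ∎

### A.4. Proof of Theorem 3

The last inequality follows from Theorem 1, because $\|\delta_*\|\le\|A\|$ and $V\le(1+R^2)\mathbb E_F\|h\|^2$. The middle one is immediate.

For the first, identify $h$ with the Hilbert–Schmidt operator $Lg=\mathbb E_F[h(W)g(W)]$ on $L^2_F(W)$. Then $\Theta=LT$ and $\|L\|_{HS}^2=\mathbb E_F\|h\|^2$. With $s=\bar\sigma^2/n$,
$$\ell_n=\min_L\sup_\Gamma\Big\{\|(S-LT)A\Gamma^{1/2}\|_{HS}^2+s\|L\|_{HS}^2\Big\},$$
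where $\Gamma\succeq0$ has finite rank and trace at most one.

Comparison with $L=0$ restricts all minimizations to the weakly compact ball $s\|L\|_{HS}^2\le\|SA\|^2$. The criterion is convex and weakly lower semicontinuous in $L$, and affine in $\Gamma$. The minimum is thus attained, and the minimax theorem (Fan, 1953) lets us exchange minimum and supremum.

Write $\Gamma=\Xi\Xi^*$, where $\Xi:\mathbb R^d\to\mathcal H$ has orthogonal columns. Solving the ridge problem in $L$ gives
$$\ell_n=\sup_\Xi\operatorname{tr}\big(SA\Xi(I+\mathcal I)^{-1}(SA\Xi)^*\big),\qquad\mathcal I=s^{-1}(TA\Xi)^*TA\Xi. \tag{12}$$

Fix $\Xi$. The submodel $\delta_*=A\Xi\zeta$, $\zeta\in[-1,1]^d$, lies in $\mathcal P_0(A)$ and has Fisher information $\mathcal I$. Give $\zeta$ the density $\prod_i\cos^2(\pi\zeta_i/2)$, whose information is $\pi^2I$. By the van Trees inequality (Gill and Levit, 1995), every estimator of $u'\zeta$ has Bayes risk at least
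$$u'(\pi^2I+\mathcal I)^{-1}u\ge\pi^{-2}u'(I+\mathcal I)^{-1}u.$$
Sum this over the coordinates of $\varphi_*=SA\Xi\zeta$ in an orthonormal basis, and use (12). ∎

### A.5. Proof of Theorem 4

**The model.** Let $b=1/(1-\kappa)$ and $P(W=j)=p_j\propto j^{-b}$, $j\ge1$. Given $W=j$, let $Z$ equal $0$ or $j$ with equal probabilities. Take $\mathcal H=\ell^2$, with canonical basis $(e_j)$, and
$$m(\delta)=\sum_j\sqrt{p_j}\,\delta_j,\qquad(S\delta)(0)=m(\delta),\qquad(S\delta)(j)=2\delta_j-m(\delta).$$
Then $\|k(z)\|\le3$, $x(j)=e_j$ and $\Sigma=\operatorname{diag}(p_j)$. Since $\|Se_j\|^2\le6p_j$,
$$v(\alpha)\le6\sum_j\min(p_j,\alpha)=O(\alpha^\kappa).$$
Note also that $\|\varphi\|^2\ge\varphi(0)^2/2$ for every $\varphi$.

**Part (i).** The upper bound is Theorem 2. For the lower bound, choose $J$ with $p_J\asymp n^{-1/(\beta+1)}$ and let $\nu=J^{-1/2}\sum_{J<j\le2J}e_j$. Then
$$n\|TA\nu\|^2=O(1),\qquad\|SA\nu\|^2\ge m(A\nu)^2/2\asymp Jp_J^{1+\beta}\asymp p_J^{\beta+\kappa}.$$
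Apply Theorem 3 and (12) with the single column $\nu$.

**Part (ii).** Let $\eta_0=2^{-b\beta}/100$, and let $J$ now be the largest integer with $J\le\eta_0np_J^{1+\beta}$. Put
$$\lambda=p_J,\qquad M=\lceil n\lambda\rceil,\qquad\mathcal J=\{J+1,\dots,2J\}.$$
On $\mathcal J$ we have $2^{-b}\lambda\le p_j\le\lambda$. Moreover,
$$\lambda\asymp n^{-1/(\beta+2-\kappa)},\qquad J\asymp\lambda^{\kappa-1},\qquad J\lambda\to0,\qquad J/M\le\eta_0\lambda^\beta\le1/100. \tag{13}$$

*Step 1: two mixtures.* We define laws $P_+$ and $P_-$. Let $\tau=e^{-22}/4$. Independently for $j\in\mathcal J$, draw $\theta_j$ with density $1\pm\tau\sin\theta$ relative to $N(0,1)$. Set $\delta_{*j}=\theta_j/\sqrt M$ on $\mathcal J$, and $\delta_{*j}=0$ elsewhere.

Give each cell $j$ a sequence of independent $N(\delta_{*j},1)$ outcomes $y_{j1},y_{j2},\dots$. Its $i$th visit reveals $y_{ji}$. For $j\in\mathcal J$, put
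$$X_j=M^{-1/2}\sum_{i\le M}y_{ji},\qquad\Phi_j=e^{22}\sin(9\theta_j-6X_j).$$
Draw $d_j\in\{2,3\}$ with conditional probabilities
$$P_\pm(d_j=2\,|\,\cdot)=\frac{1\pm2\tau\Phi_j}{2(1\pm\tau\sin\theta_j)},\qquad P_\pm(d_j=3\,|\,\cdot)=\frac{1\pm2\tau(\sin\theta_j-\Phi_j)}{2(1\pm\tau\sin\theta_j)}.$$
These are positive and sum to one. The design will visit cell $j$ about $d_jM$ times.

*Step 2: the design.* At time $t$, toss a fair coin. On heads, draw $w_t$ from $(p_j)$. On tails, make a *directed* visit to the smallest $j\in\mathcal J$ with fewer than $d_jM-\lfloor\lambda(n-t)\rfloor$ earlier visits. If no such cell exists, the step is *idle* and $w_t=1$.

A cell with fewer than $M$ visits qualifies whatever $d_j$ is. The rule therefore never uses an unobserved outcome. For each fixed $\theta$, Assumptions 2 and 3 hold with $c=1/2$ and i.i.d. standard normal errors. We draw $z_t$ given $w_t$ independently of everything else, so the $z_t$ can be treated as part of the estimator's randomization.

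Let $\mathcal U$ denote the coins and the draws made on heads. The sequence $(w_t)$ is a function of $\mathcal U$ and $(d_j)$. Let $N_j$ be the final number of visits to $j$.

Let $\mathcal C$ be the event that, for each $r$ with $1/\lambda\le r\le n$, at least $r/4$ of the last $r$ coins are tails. Hoeffding's inequality gives $P(\mathcal C)\to1$. We claim that, for large $n$,
$$N_j\ge d_jM\quad\text{for all }j\in\mathcal J\quad\text{on }\mathcal C. \tag{14}$$
Consider the total deficit $\sum_{j\in\mathcal J}(d_jM-\text{visits to }j)^+$. It never increases, and each directed visit lowers it by one. It starts at no more than $3JM<n/4$, so some step is idle. At the last idle step, say $n-r$, the deficit is at most $J\lfloor\lambda r\rfloor$. If $r\ge1/\lambda$, at least $r/4>J\lambda r$ directed visits would follow, which is impossible. Hence $r<1/\lambda$ and the deficit is zero. This proves (14).

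Next, let $H_j(r)$ count the visits to $j$ made on heads during the last $r$ steps. Considering the last directed visit to $j$, or $r=n$ if there is none, gives
$$(N_j-d_jM)^+\le Q_j:=1+\max_{0\le r\le n}\{H_j(r)-\lambda r\}. \tag{15}$$
Since $1+(e-1)\lambda/2\le e^\lambda$, the process $\exp(H_j(r)-\lambda r)$ is a supermartingale in $r$. Thus $P(Q_j-1\ge u)\le e^{-u}$ and $\mathbb EQ_j\le2$. The variable $Q_j$ depends only on $\mathcal U$.

*Step 3: one unordered cell.* Drop the index $j$. Let $P_0$ be the law with $\tau=0$, under which $d$ is independent of $\theta$ and the outcomes. The density of $P_\pm$ relative to $P_0$ is
$$1\pm2\tau\Phi\ \text{ on }\{d=2\},\qquad1\pm2\tau(\sin\theta-\Phi)\ \text{ on }\{d=3\}.$$
Let $\mathcal S_l$ be generated by the unordered collection of the first $lM$ outcomes. Let $X^{(1)}=X$, $X^{(2)}$ and $X^{(3)}$ be the sums of successive batches of $M$ outcomes, divided by $\sqrt M$.

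Under $P_0$ we have $\theta=(X^{(1)}+X^{(2)})/3+\zeta_2$, where $\zeta_2$ is centered normal and independent of the first $2M$ outcomes. Hence
$$9\theta-6X=9\zeta_2-3(X^{(1)}-X^{(2)}).$$
Exchanging the two batches shows that this variable is symmetric given $\mathcal S_2$. Therefore $\mathbb E_0(\Phi|\mathcal S_2)=0$.

Now put $s=X^{(1)}+X^{(2)}+X^{(3)}$. Then $\theta=s/4+\zeta_3$, where $\zeta_3\sim N(0,1/4)$ is independent of the first $3M$ outcomes. With $\chi=X-s/3\sim N(0,2/3)$,
$$9\theta-6X=s/4+9\zeta_3-6\chi.$$
Let $\Psi=\mathbb E_0(e^{-6i\chi}|\mathcal S_3)$, whose mean is $e^{-12}$. Since $22-81/8-12=-1/8$,
$$\mathbb E_0(\sin\theta-\Phi\,|\,\mathcal S_3)=-e^{22-81/8}\operatorname{Im}\big[e^{is/4}(\Psi-e^{-12})\big]. \tag{16}$$

Write $\chi=a'y$, where $y$ is the vector of the first $3M$ outcomes, the entries of $a$ sum to zero and $\|a\|^2=2/3$. By exchangeability, $\Psi$ is the average of $e^{-6i\tilde a'y}$ over the permutations $\tilde a$ of $a$. For a uniform permutation, $\varrho=a'\tilde a/\|a\|^2$ has mean zero and variance $1/(3M-1)$. Consequently
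$$\mathbb E_0|\Psi-e^{-12}|^2=e^{-24}\,\mathbb E\big(e^{24\varrho}-1-24\varrho\big)\le\mathbb E\varrho^2=\frac1{3M-1},$$
where we used the exponential series and $|\varrho|\le1$.

Consider the pair formed by $d$ and the unordered first $dM$ outcomes. By (16), the $\chi^2$-divergence of its law under $P_\pm$ from its law under $P_0$ is at most
$$\frac{4\tau^2e^{44}}{3M-1}\le\frac1{8M}.$$
The $J$ pairs are independent. Their joint laws under $P_+$ and $P_-$ are therefore within total variation distance $(e^{J/(8M)}-1)^{1/2}<0.04$.

*Step 4: the whole sample.* Let $\mathcal O$ consist of these $J$ pairs, $\mathcal U$, the outcomes outside $\mathcal J$, and the excess outcomes $y_{ji}$ with $j\in\mathcal J$ and $d_jM<i\le N_j$. By (14), on $\mathcal C$ a symmetric estimator is a randomized function of $\mathcal O$.

Given $\theta$ and the rest of $\mathcal O$, the excess outcomes are independent $N(\theta_j/\sqrt M,1)$ variables. Replace them by standard normal variables. By (15), the independence of $Q_j$ and $\theta_j$, and $\mathbb E_\pm\theta_j^2=1$, the Kullback–Leibler cost is at most
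$$\sum_{j\in\mathcal J}\frac{\mathbb E_\pm(Q_j\theta_j^2)}{2M}\le\frac JM\le\frac1{100}.$$
By Pinsker's inequality, each law moves by less than $0.08$ in total variation. After the replacement, the law of $\mathcal O$ given the $J$ pairs does not depend on the sign. The original laws of $\mathcal O$ under $P_+$ and $P_-$ are thus within distance $1/4$.

*Step 5: separation.* We have $\mathbb E_\pm\theta_j=\pm\tau e^{-1/2}$. Hence $\varphi_*(0)=m(\delta_*)$ has mean $\pm\Delta$ and variance at most $J\lambda/M$, where, by (13),
$$\Delta^2\asymp J^2\lambda/M\asymp\lambda^{\beta+\kappa}.$$
Since $J\to\infty$, the event
$$\mathcal G=\Big\{\pm\varphi_*(0)\ge\Delta/2,\ \sum_{j}\theta_j^2\le2J\Big\}$$
has $P_\pm$-probability tending to one. On $\mathcal G$,
$$\sum_j\delta_{*j}^2p_j^{-\beta}\le\frac{2^{b\beta+1}J}{M\lambda^\beta}\le1,$$
so the process given $\theta$ belongs to $\mathcal P(A)$.

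Test the sign of the mixture by the sign of $\tilde\varphi(0)$. By Step 4, the two error probabilities sum to at least $3/4-o(1)$. For large $n$, under one of the mixtures, an error occurs together with $\mathcal G$ with probability at least $1/3$. For some $\theta$ in $\mathcal G$, the risk is therefore at least $\Delta^2/24$. By (13), this proves (ii). ∎

### A.6. Proof of Theorem 5

Write $\tilde x_t=\tilde x(w_t)$. The inequality $2ab\ge a^2-(a-b)^2$ and Assumption 4 give
$$2\mathbb E_{t-1}\big[\langle\tilde x_t,u\rangle\langle k(z_t),u\rangle\big]\ge\tfrac34\mathbb E_{t-1}\langle\tilde x_t,u\rangle^2-\epsilon^2\|u\|^2 .$$
Take $q_t=\eta\tilde x_t$, $k_t=k(z_t)$ and $\rho=1/(4\eta)$. Since $\eta(\rho+R^2)\le1/2$ and $\eta\epsilon^2\le1/n$, condition (6) holds with $\Lambda_0=\tilde\Sigma$, $\gamma=c\eta/4$ and $\iota=1$.

Define $\tilde v$ as $v$, with $\tilde\Sigma$ in place of $\Sigma$. By the analogue of (10), Lemma 1 applies with $V=2\tilde v(\alpha)/\alpha$ and gives
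$$\mathbb E\|D_n\|_{HS}^2\le\frac{28V}c\Big(\frac{4R^2}n+\epsilon^2\Big),\qquad\mathbb E\sum_t\|a_t\|^2\le\frac{112V}{cn}.$$
Identity (8) holds with $U_t$ in place of $\varepsilon_t$, and the $a_tU_t$ are martingale differences.

Assumption 4(c) for $F_W$, together with $\alpha\ge\epsilon^2$, gives $\Sigma+\alpha I\preceq3(\tilde\Sigma+\alpha I)$. Hence $\tilde v(\alpha)\le3v(\alpha)$. Since $s\mapsto s^\beta$ is operator monotone for $0\le\beta\le1$, we also have
$$\|(I-\tilde\Pi_\alpha)\Sigma^{\beta/2}\|^2\le(6\alpha)^\beta.$$
Thus $\|S-\Theta\|_{HS}^2\le6v(\alpha)$ and $\|(S-\Theta)\delta_*\|^2\le36\|\nu\|^2\alpha^\beta v(\alpha)$. Insert these bounds in (8) and in (3), using $B_n=S-\Theta+D_n$. ∎

### A.7. Proof of Proposition 1

Let $\xi_\alpha$ be the term $\xi$ of (8). By (9), (10) and Markov's inequality, $\|\xi_\alpha\|\le s_\alpha$ for all $\alpha\in\mathcal A$, except on an event of probability $O(1/\log n)$.

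Let $\alpha_*$ be the largest grid point with $2(1+\|\nu\|^2)\alpha^{\beta+1}\le n^{-1}\log^2n$. It exists for large $n$, and $\alpha_*\asymp(n^{-1}\log^2n)^{1/(\beta+1)}$. Outside the exceptional event, (11) gives $\|\hat\varphi_\alpha-\varphi_*\|\le2s_\alpha$ for all grid points $\alpha\le\alpha_*$.

Since $s_\alpha$ decreases in $\alpha$, it follows that $\hat\alpha\ge\alpha_*$. Therefore $\|\hat\varphi_{\hat\alpha}-\varphi_*\|\le6s_{\alpha_*}$, and $s_{\alpha_*}^2$ has the stated order. ∎
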